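# Isolating Malicious Agents Without False Alarms in Linear Consensus with Intermittent Communication: An Asymptotically Sharp Connectivity Threshold for Local Detectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the isolation of malicious agents among $N$ double integrators that run a linear consensus protocol with noise-free measurements. The network is undirected and intermittent, with algebraic connectivity $\mu$ in an integral sense. The threshold of the local detector of Bahrami and Jafarnejadsani is proved valid only when there is no attacker. We give detectors whose thresholds remain valid under attack. Under the hypotheses of that work, where attack inputs stay nonzero after their onset, a two-hop residual isolates the attackers with no false alarm. We then allow arbitrary attack inputs, with at most $F$ malicious neighbors per cooperative agent on average. If $\mu\ge(\frac12+o(1))F\ln(N/F)$, the damping is large and a bound on the initial state is known, a one-hop test never disconnects two cooperative agents and ensures exponential consensus. The constant $\frac12$ is optimal as $N/F\to\infty$ among all deterministic detectors that use two-hop relative measurements and act by permanently removing links.

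## I. Introduction

A direct way to protect a robot team from compromised members is to let each robot monitor its neighbors and disconnect those that misbehave. The nominal controller stays in place, and every alarm names a suspect. The difficulty is that an attacker also displaces the cooperative robots around it, which may then look suspicious themselves. Intermittent communication makes this worse, because an attacker can act while nobody observes it. This paper determines how much connectivity such a scheme needs in order to withstand every attack without disconnecting a cooperative agent.

**Related work.** Bahrami and Jafarnejadsani [1] proposed two-hop observers for networks that are $(F+1)$-connected or $(F+1)$-robust in an integral sense. Their main result [1, Thm. IV.6] bounds each residual by a transient plus a multiple of the largest attack input in the network. It yields a valid threshold when there is no attacker. Under attack, it neither excludes false alarms nor forces an alarm, so convergence is conditional on correct isolation. One-hop detection is examined there only by simulation.

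Exact identification is known for fixed networks. The methods of [2], [3] need a global model. Those of [4]–[6] recompute a neighbor's update from two-hop data, and [5], [6] handle collusion through redundant two-hop paths. Our first residual is a continuous-time form of this consistency check. Comparing one-hop differences with a time-varying threshold is also an existing idea. It is used in [7] to flag the presence of an adversary, and in [8] to drop links for community detection.

Nonlinear filters that trim or clip values [9]–[12] reach consensus without naming the attackers, and algebraic connectivity of order $F$ is enough for them [11], [12]. They replace the linear protocol, so our lower bound does not apply to them.

Three technical ideas come from elsewhere. The logarithmic $\ell_1$ norm of the inverse Laplacian of an expander appears in [13]. The decay estimate (14) is a graph version of an inequality of F.-Y. Wang, recalled in [14, Sec. 1]. Our impossibility proofs compare indistinguishable executions, in the manner of [15].

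**Statement of contributions.** We keep the dynamics, the control protocol and the isolation mechanism of [1], and change only the detector.

In Section III, we bound the mixing of the cooperative agents under integral connectivity.

In Section IV, we strengthen [1, Thm. IV.6] in two steps.

- Theorem IV.1 uses the hypotheses of [1], including that attack inputs remain nonzero. It makes the residual of every cooperative neighbor identically zero and removes the proviso of correct isolation.
- Theorem IV.2, the main result, covers all attack inputs using one-hop data only. It needs large damping, a bound on the initial state and stronger connectivity. With $F$ bounding the average number of malicious neighbors, either $\mu>F(3+\ln(N/2))$ or $\mu\ge(\frac12+o(1))F\ln(N/F)$ is sufficient.

In Section V, we show that the stronger connectivity is necessary against $F$-local attackers, including the constant $\frac12$. This holds for all deterministic two-hop detectors based on relative positions, even on fixed networks. To our knowledge, neither side of this threshold was known.

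## II. Problem Formulation

### A. Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $e_i$ for the canonical vectors, $\mathbf 1$ for the all-ones vector, and $\Pi$ for the orthogonal projection onto $\mathbf 1^\perp$. The Dobrushin coefficient of a stochastic matrix $P$ is
$$\operatorname{dob}(P)=\tfrac12\max_{i,j}\|P^\top(e_i-e_j)\|_1\in[0,1].$$
It satisfies $\operatorname{dob}(PP')\le\operatorname{dob}(P)\operatorname{dob}(P')$ [16].

**Communication topology.** The agents are $\mathcal V=\{1,\dots,N\}$, with $N\ge3$. The available links are given by $a_{ij}(t)=a_{ji}(t)\in\{0,1\}$. These functions are right-continuous and switch finitely often in bounded intervals. The Laplacian is $L(t)$, and $\|L(t)\|\le N$.

**Definition II.1 (Integral connectivity [1]).** The network is *$(\mu,T)$-PE connected*, with $\mu,T>0$, if
$$\frac1T\int_t^{t+T}z^\top L(\tau)z\,d\tau\ge\mu\|z\|^2\qquad\forall\,t\ge0,\ z\perp\mathbf 1. \tag{1}$$
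For a fixed $a_0>0$, the *persistent graph* $\mathbf G$ consists of the links with $\frac1T\int_t^{t+T}a_{ij}\ge a_0$ for all $t$.

A graph is *$r$-robust* [9] if, of any two disjoint nonempty vertex sets, one contains a vertex with at least $r$ neighbors outside that set.

### B. System dynamics

Either endpoint may remove a link, and removal is permanent. The links *in use* are given by $\hat a_{ij}(t)$, which equals $a_{ij}(t)$ before the removal time and $0$ from then on. Let $p_i\in\mathbb R$ be the position of agent $i$ minus its formation offset. With gains $\alpha,\gamma>0$, the closed loop of [1] is
$$\dot p_i=v_i,\qquad \dot v_i=\alpha\sum_j\hat a_{ij}(p_j-p_i)-\gamma v_i+u^{\rm a}_i. \tag{2}$$

### C. Adversary model

The agents in an unknown set $\mathcal A$ are malicious. They apply arbitrary locally integrable inputs $u_i^{\rm a}$, may collude, and may remove their own links. The cooperative agents $\mathcal C=\mathcal V\setminus\mathcal A$ have $u_i^{\rm a}=0$, and we assume $n=|\mathcal C|\ge2$. For $i\in\mathcal C$, put $b_i(t)=\sum_{j\in\mathcal A}a_{ij}(t)$.

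**Definition II.2 (Adversary sets).** The set $\mathcal A$ is *$F$-total* if $|\mathcal A|\le F$. It is *$F$-local* if each cooperative agent has at most $F$ malicious neighbors in $\mathbf G$. It is *$F$-local on average*, for a real $F\ge0$, if
$$\frac1T\int_t^{t+T}b_i(\tau)\,d\tau\le F\qquad\forall\,t\ge0,\ i\in\mathcal C. \tag{3}$$

Condition (3) holds for $F$-total sets, and more generally whenever $b_i(t)\le F$ for all $i$ and $t$. On a fixed network it is the same as being $F$-local.

An attack is *persistent* if each $j\in\mathcal A$ has an onset time $t_j^{\rm a}$ such that $u_j^{\rm a}(t)\neq0$ for almost every $t\ge t_j^{\rm a}$. This includes the deception model stated in [1, Sec. II-C].

### D. Problem statement

As in [1, eq. (9)], the two-hop information $\Phi^i(t)$ consists of $p_i$, $v_i$, all links in use at the neighbors of $i$, and the labels and true positions of their endpoints. We assume that a number $d_0>0$ is known such that
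$$|p_i(0)-p_j(0)|\le d_0,\qquad |v_i(0)|\le d_0\qquad\forall\,i,j\in\mathcal C. \tag{4}$$

**Definition II.3 (Local detector).** A local detector of agent $i$ is a deterministic causal rule that removes links of $i$ on the basis of the history of $\Phi^i$. Its decisions are unchanged if one constant is added to all positions in that history. It may use the clock, the labels and the parameters $N,F,\mu,T,\alpha,\gamma,d_0$. A decision at time $t$ uses readings taken before the removals made at $t$.

The observers of [1], with thresholds fixed from a priori bounds, are of this type. A *false alarm* is the removal of a link between two cooperative agents. We seek local detectors that raise no false alarm and ensure
$$p_i(t)-p_j(t)\to0,\qquad v_i(t)\to0\qquad\forall\,i,j\in\mathcal C. \tag{5}$$

## III. Network Resilience and Stability Analysis

Let $\bar L(t)$ be the Laplacian of the available links within $\mathcal C$.

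**Lemma III.1 (Connectivity of the cooperative network).**

(i) If (1) and (3) hold and $\mu>F$, then $\bar L$ is $(\bar\mu,T)$-PE connected with $\bar\mu=\mu-F$.

(ii) If $\mathcal A$ is $F$-total (resp. $F$-local) and $\mathbf G$ is $(F+1)$-connected (resp. $(F+1)$-robust), then $\bar L$ is PE connected with some positive constant.

*Proof.* See Appendix A.

Put $k=\alpha/\gamma$, and define $w_i=v_i/\gamma$ and $q_i=p_i+w_i$ for $i\in\mathcal C$. Until the first false alarm, (2) gives
$$\dot q=-k\bar L(q-w)+kf,\qquad \dot w=\dot q-\gamma w,\qquad f_i=\sum_{j\in\mathcal A}\hat a_{ij}(p_j-p_i). \tag{6}$$

**Proposition III.2 (Stability after isolation).** If $\bar L$ is PE connected, $f\equiv0$ and $\gamma^2>\alpha N$, then $\Pi q$ and $w$ in (6) tend to zero exponentially.

*Proof.* See Appendix B.

To treat $f\ne0$, let $\Psi(t,s)$ be the transition matrix of $\dot x=-k\bar L(t)x$. It is doubly stochastic. Define
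$$\delta(t)=\sup_{s\ge0}\operatorname{dob}\big(\Psi(s+t,s)\big).$$
This function is nonincreasing, and $\delta(t+t')\le\delta(t)\delta(t')$. Also define
$$\Lambda=\min\left\{2+\ln\frac N2,\ \ \inf_{0<\theta<1}\frac1{1-\theta}\left(\frac{1+\theta}2\ln\frac N{\bar\mu}+\frac7\theta\ln\frac2\theta\right)\right\}. \tag{7}$$

**Proposition III.3 (Mixing under integral connectivity).** For each $\Lambda'>\Lambda$ there is $k_0>0$, depending only on $N,\bar\mu,T,\Lambda'$, such that
$$2k\int_0^\infty\delta(t)\,dt\le\frac{\Lambda'}{\bar\mu}$$
for all $0<k\le k_0$ and every $(\bar\mu,T)$-PE connected $\bar L$.

*Proof.* See Appendix C.

For small $k$, forces of size one at every cooperative agent can therefore separate two of them by at most about $\Lambda/\bar\mu$.

## IV. Detector Design and Attack Detection

### A. A decoupled two-hop residual

Fix any sampling period $T_s>0$. Suppose the link $(i,j)$ is in use at time $t$. Let $s\le t$ be the later of the start of the current contact and the last multiple of $T_s$. From the history of $\Phi^i$, agent $i$ computes $c_j=\sum_l\hat a_{jl}(p_l-p_j)$ and
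$$
\begin{aligned}
y(t)&=p_j(t)+\gamma\int_s^tp_j(\tau)\,d\tau-\alpha\int_s^t(t-\tau)c_j(\tau)\,d\tau,\\
r_{ij}(t)&=y(t)-2y\big(\tfrac{s+t}2\big)+y(s).
\end{aligned}\tag{8}
$$
At each multiple of $T_s$, it removes every link whose residual has been nonzero.

**Theorem IV.1 (Exact isolation of persistent attacks).** Let the cooperative agents use the detector (8).

(i) For every network and every attack,
$$r_{ij}(t)=\int_s^t\min\{\tau-s,\ t-\tau\}\,u_j^{\rm a}(\tau)\,d\tau. \tag{9}$$
The residual vanishes on $[s,t]$ if and only if $u_j^{\rm a}=0$ almost everywhere there. In particular, there is no false alarm.

(ii) Suppose that the hypotheses of Lemma III.1(ii) hold, that $\gamma^2>\alpha N$, and that the attack is persistent. Then a link between $i\in\mathcal C$ and $j\in\mathcal A$ is removed within time $T_s$ of its first use at or after $t_j^{\rm a}$, and (5) holds with an exponential rate.

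*Proof.* See Appendix D.

Unlike the bound in [1, Thm. IV.6], identity (9) contains no transient, no global constant and no input of an agent other than $j$. It does not, however, expose an attacker whose input vanishes whenever it is observed. The next detector covers such attackers.

### B. A one-hop threshold that is valid under attack

Let $\bar\mu=\mu-F>0$, and suppose that
$$\mu>(1+\Lambda)F. \tag{10}$$
Define
$$\eta=1-\frac{F\Lambda}{\bar\mu}\in(0,1],\qquad \lambda=\frac{k\eta\bar\mu}{2\Lambda},\qquad \epsilon(t)=\frac{4d_0}{\eta}e^{-\lambda t}. \tag{11}$$

**Algorithm 1.** Each cooperative agent $i$ runs (2). It removes the link to $j$ at the first time $t$ at which the link is available and $|p_j(t)-p_i(t)|\ge\epsilon(t)$.

**Theorem IV.2 (Isolation without false alarms under every attack).** Assume (10). There is $\gamma_0$, depending only on $N,F,\mu,T,\alpha$, such that the following holds for $\gamma\ge\gamma_0$. For every network satisfying (1), every set $\mathcal A$ satisfying (3), every initial state satisfying (4) and every attack, Algorithm 1 has these properties.

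(i) For all $i,j\in\mathcal C$ and $t\ge0$,
$$|p_i(t)-p_j(t)|<\epsilon(t),\qquad |v_i(t)|\le\epsilon(t).$$
Hence there is no false alarm, and (5) holds with rate $\lambda$.

(ii) The cooperative positions have a common limit $p_\infty$, and
$$\left|p_\infty-\frac1n\sum_{i\in\mathcal C}\Big(p_i(0)+\frac{v_i(0)}\gamma\Big)\right|\le\frac{16(1-\eta)}{\eta^2}\,d_0 .$$

*Proof.* See Appendix E.

The mechanism is a small-gain loop. An attacker keeps a link only by staying within $\epsilon(t)$ of its victim whenever the link is in use. The average malicious force on an agent is then at most about $F\epsilon(t)$. By (10), this is too weak to push two cooperative agents $\epsilon(t)$ apart. None of the bounds depends on the size of the attack inputs.

**Corollary IV.3 (Explicit conditions).** Condition (10) holds if $\mu>F(3+\ln(N/2))$. For each $\xi>0$ there is $N_0$ such that it also holds whenever $F>0$, $N/F\ge N_0$ and
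$$\mu\ge(1+\xi)\frac F2\ln\frac NF .$$

*Proof.* The first claim uses the first term in (7). For the second, $\bar\mu\ge F$ when $N_0$ is large, so $\ln(N/\bar\mu)\le\ln(N/F)$. Fix $\theta$ with $(1+\theta)/(1-\theta)<1+\xi$. Then $1+\Lambda<\frac{1+\xi}2\ln(N/F)$ for large $N/F$. ∎

**Remark IV.4.** The proof of Theorem IV.2 uses only that each malicious term in (6) is bounded by $\epsilon(t)$. It therefore also covers attackers that report false positions, or different positions to different neighbors. Both cases are excluded in [1].

## V. Limits of Resilient Cooperation

We now show that the second condition of Corollary IV.3 is asymptotically optimal, even for detectors with two-hop information and unlimited memory.

**Theorem V.1 (Necessity of logarithmic connectivity).** For each $\xi\in(0,1)$ there is $N_0$ with the following property. Let $F\ge1$ and $N\ge N_0F$ be integers, and let
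$$0<\mu\le(1-\xi)\frac F2\ln\frac NF .$$
Fix any $\alpha,\gamma,T,d_0>0$ and any local detectors. Then there are a fixed network on $N$ agents with $\lambda_2(L)\ge\mu$, an $F$-local set, constant attack inputs and an initial state satisfying (4) for which either a false alarm occurs or (5) fails.

*Proof.* See Appendix F.

Every graph is $\lceil\lambda_2/2\rceil$-robust [11], [1, Prop. III.6]. Consequently, no level of robustness that depends on $F$ alone gives both guarantees against arbitrary $F$-local attacks.

**Remark V.2.** Some attackers in the proof inject zero and only pass on the influence of their accomplices. This is inessential. Switch off all links during a small fraction of each period, and let every attacker make a short excursion and return to rest in that time. Then no attack input vanishes identically, the PE constant decreases only by that fraction, and the proof is unchanged.

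Vertex connectivity $F+1$ is also insufficient for $F$-total sets once attacks may pause, even if false alarms are tolerated.

**Proposition V.3 (Attacks hidden in communication gaps).** For integers $F\ge1$ and $N\ge2F+2$, there is a $T$-periodic network with a $2F$-connected persistent graph that has the following property. For any gains and any local detectors, (5) fails for some attack by $F$ agents with arbitrarily small inputs, from an initial state satisfying (4).

*Proof.* See Appendix G.

## VI. Conclusions

We gave local detectors for the linear protocol (2) whose thresholds remain valid under attack. For persistent attacks, the connectivity assumed in [1] suffices. For arbitrary attacks that are $F$-local on average, with large damping and a known initial bound, the integral connectivity needed to reach consensus without false alarms is $(\frac12+o(1))F\ln(N/F)$ as $N/F\to\infty$. The sufficient condition also covers $F$-total sets, but we have not shown that the logarithm is necessary for them.

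## Appendix A: Proof of Lemma III.1

(i) Take $z\in\mathbb R^{\mathcal C}$ with zero sum and extend it by zero to $\mathcal V$. Then $z^\top Lz=z^\top\bar Lz+\sum_ib_iz_i^2$. Average over a window and use (1) and (3).

(ii) The graph $\mathbf G-\mathcal A$ is connected. In the $F$-total case this is the definition of connectivity. In the $F$-local case, suppose it had two components. Robustness would give a vertex with $F+1$ neighbors outside its component, all malicious, which is a contradiction. Thus $\bar L$ is PE connected with constant $a_0\lambda_2(\mathbf G-\mathcal A)>0$. ∎

## Appendix B: Proof of Proposition III.2

For $V=\frac12(\|\Pi q\|^2+\|w\|^2)$, equation (6) gives
$$\dot V=-k(q+w)^\top\bar L(q-w)-\gamma\|w\|^2\le-kq^\top\bar Lq-(\gamma-kN)\|w\|^2,$$
and $\gamma-kN>0$. Let $\Delta=V(t)-V(t+T)$, and let $c$ denote constants independent of $t$ and of the solution.

The integrals of $q^\top\bar Lq$ and $\|w\|^2$ over $[t,t+T]$ are at most $c\Delta$. Choose $s$ in this window with $\|w(s)\|^2\le c\Delta$. Since $\|\bar Lq\|^2\le Nq^\top\bar Lq$, equation (6) and the Cauchy–Schwarz inequality give $\|q(\tau)-q(s)\|^2\le c\Delta$ throughout the window. PE connectivity then yields
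$$\|\Pi q(s)\|^2\le c\int_t^{t+T}q(s)^\top\bar L(\tau)q(s)\,d\tau\le c\Delta .$$
Hence $V(t+T)\le V(s)\le c\Delta$, that is, $V(t+T)\le\frac c{1+c}V(t)$. ∎

## Appendix C: Proof of Proposition III.3

Call a symmetric Laplacian $\mathbf L$ on $n$ vertices *admissible* if its weights lie in $[0,1]$ and $\lambda_2(\mathbf L)\ge\bar\mu$. Every window average of $\bar L$ is admissible. Admissibility implies $\bar\mu\le n$. It also implies that each weighted degree satisfies
$$\mathbf L_{ll}\ge\bar\mu(1-1/n)\ge\bar\mu-1 .$$

Let $\bar\delta(\sigma)$ be the supremum of the Dobrushin coefficient over all finite products of matrices $e^{-\sigma_m\mathbf L_m}$ with admissible $\mathbf L_m$, $\sigma_m\ge0$ and $\sum_m\sigma_m=\sigma$. Both $\delta$ and $\bar\delta$ are nonincreasing and submultiplicative. Any such function $\phi$ with values in $[0,1]$ satisfies
$$\int_0^\infty\phi\le\frac1{1-\phi(s)}\int_0^s\phi\qquad\text{whenever }\phi(s)<1. \tag{12}$$
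Steps 1–3 prove
$$2\bar\mu\int_0^\infty\bar\delta\le\Lambda. \tag{13}$$
The transpose of an admissible product is again one. It is therefore enough to study solutions of $\dot\rho=-\mathbf L(\sigma)\rho$ with piecewise constant admissible $\mathbf L$.

*Step 1: the first term in (7).* The solution starting from $e_i-e_j$ has Euclidean norm at most $\sqrt2e^{-\bar\mu\sigma}$. So $\bar\delta(\sigma)\le\min\{1,\sqrt{N/2}\,e^{-\bar\mu\sigma}\}$. Integration gives $2\bar\mu\int\bar\delta\le2+\ln(N/2)$.

*Step 2: initial spreading.* Fix $\theta\in(0,1)$, and let $\rho(0)$ be a probability vector. The bounds on the weights and degrees give
$$\dot\rho_l\le(1-\rho_l)-(\bar\mu-1)\rho_l=1-\bar\mu\rho_l .$$
Thus $\sum_l(\rho_l(\sigma)-1/\bar\mu)_+\le e^{-\bar\mu\sigma}$. At time $\sigma_1=\bar\mu^{-1}\ln(4/\theta)$, this excess is at most $\theta/4$. Because $n/\bar\mu\ge1$, the excess can be moved to the other coordinates. We obtain a probability vector $\tilde\rho$ with entries at most $1/\bar\mu$, within total variation distance $\theta/4$ of $\rho(\sigma_1)$. This distance does not increase under the subsequent flow.

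*Step 3: decay of a power entropy.* Let $\tilde\rho$ evolve, and put
$$h=n\tilde\rho,\qquad Y=\frac1n\sum_lh_l^{1+\theta}-1,\qquad u_l=h_l^{(1+\theta)/2}.$$
Initially $Y\le(N/\bar\mu)^\theta$. For $a,b\ge0$, the Cauchy–Schwarz inequality applied to $\int_b^ax^{(\theta-1)/2}dx$ gives
$$(a^\theta-b^\theta)(a-b)\ge\frac{4\theta}{(1+\theta)^2}\big(a^{(1+\theta)/2}-b^{(1+\theta)/2}\big)^2 .$$
By Jensen's inequality the mean of $u$ is at most $1$, so $\frac1n\|\Pi u\|^2\ge Y$. Therefore
$$\dot Y=-\frac{1+\theta}n(h^\theta)^\top\mathbf Lh\le-\frac{4\theta}{(1+\theta)n}u^\top\mathbf Lu\le-\frac{4\theta\bar\mu}{1+\theta}Y. \tag{14}$$
It follows that $Y\le\theta^3/8$ after the further time
$$\sigma_2=\frac{1+\theta}{4\bar\mu}\left(\ln\frac N{\bar\mu}+\frac3\theta\ln\frac2\theta\right).$$

Since $x^{1+\theta}\ge x+\theta x\ln x$, Pinsker's inequality gives
$$Y\ge\frac\theta n\sum_lh_l\ln h_l\ge2\theta\Big(\tfrac12\|\tilde\rho-\mathbf 1/n\|_1\Big)^2 .$$
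So $\tilde\rho$ is then within $\theta/4$ of the uniform distribution, and $\rho$ is within $\theta/2$. Hence $\bar\delta(\sigma_1+\sigma_2)\le\theta$. Moreover,
$$2\bar\mu(\sigma_1+\sigma_2)\le\frac{1+\theta}2\ln\frac N{\bar\mu}+\frac7\theta\ln\frac2\theta .$$
Inequality (12) now gives the second term in (7), which proves (13).

*Step 4: averaging.* Let $x=2NkT\le1$, and let $\mathbf L$ be the average of $\bar L$ on $[s,s+T]$. The Peano–Baker series of $\Psi(s+T,s)$ and the series of $e^{-kT\mathbf L}$ have the same constant and linear terms. In the maximum row-sum norm, the two matrices thus differ by at most $2(e^x-1-x)\le2x^2$.

Both are stochastic, so these errors add over consecutive windows. For $\sigma\ge1$ and $kt\le\sigma$, we get
$$\delta(t)\le\bar\delta\big((kt-kT)_+\big)+8N^2kT\sigma .$$
By (12), whenever the denominator is positive,
$$k\int_0^\infty\delta\le\frac{kT+\int_0^\infty\bar\delta+8N^2kT\sigma^2}{1-\bar\delta(\sigma-1)-8N^2kT\sigma}.$$
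Choose $\sigma$ large using Step 1, then choose $k$ small, and apply (13). These choices depend only on $N,\bar\mu,T,\Lambda'$. ∎

## Appendix D: Proof of Theorem IV.1

(i) By (2) and (8), $\dot y$ is absolutely continuous and $\ddot y=\dot v_j+\gamma v_j-\alpha c_j=u_j^{\rm a}$ almost everywhere. Taylor's formula with integral remainder gives (9).

Suppose that $r_{ij}$ vanishes on $[s,t]$. Then $Y(x)=y(s+x)-y(s)$ satisfies $Y(x)=2Y(x/2)$ for $0\le x\le t-s$. Iterating gives $Y(x)=\lim_m2^mY(2^{-m}x)=x\dot y(s)$. So $y$ is affine and $u_j^{\rm a}=0$ almost everywhere. The converse follows from (9).

(ii) Suppose the link is in use at a time $t'\ge t_j^{\rm a}$. By right-continuity it remains in use on a short interval after $t'$, which we may take to end before the next sampling instant. By (i), the residual is nonzero at some time before that instant, so the link is removed by then.

There are finitely many links, so $f\equiv0$ after a finite time. No false alarm occurs, and hence (6) holds at all times. Lemma III.1(ii) and Proposition III.2 complete the proof. ∎

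## Appendix E: Proof of Theorem IV.2

By Lemma III.1(i), $\bar L$ is $(\bar\mu,T)$-PE connected. Both $k$ and $\lambda$ tend to zero as $\gamma\to\infty$. Take $\gamma$ so large that $\lambda\le\gamma/2$, $\lambda T\le1$, $2kN\le3/4$ and, by Proposition III.3,
$$J_0:=\int_0^\infty\delta\le\frac{\Lambda}{2k\bar\mu(1-\eta/4)} .$$

*Step 1: exponential weights.* Let $J(t)=\int_0^t\delta(s)e^{\lambda s}ds$. Submultiplicativity gives $\int_s^\infty\delta\le\delta(s)J_0$. Hence
$$J(t)=\int_0^t\delta+\lambda\int_0^te^{\lambda s}\int_s^t\delta(\tau)\,d\tau\,ds\le J_0+\lambda J_0J(t).$$
With (11), this shows that $J=J(\infty)$ satisfies
$$2kJ\le\frac\Lambda{\bar\mu(1-\eta/2)},\qquad \lambda J\le\frac12. \tag{15}$$
Since $\delta$ is nonincreasing, we have $\delta(t)(e^{\lambda t}-1)\le\lambda J$, and we may compare sums with integrals. This gives
$$\delta(t)e^{\lambda t}\le\frac32,\qquad\sum_{m\ge0}T\delta(mT)e^{\lambda(m+1)T}\le e^{2\lambda T}(T+J). \tag{16}$$

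*Step 2: velocities.* Under Algorithm 1, every link in use at a cooperative agent $i$ satisfies $|p_j-p_i|<\epsilon$. Thus $|f_i|\le b_i\epsilon$. Also, (2) and (4) give
$$|v_i(t)|\le d_0e^{-\gamma t}+\frac{\alpha N}{\gamma-\lambda}\epsilon(t)\le\Big(\frac14+2kN\Big)\epsilon(t)\le\epsilon(t).$$
Consequently $|w_i|\le\epsilon/\gamma$ and $|(\bar Lw)_i|\le2N\epsilon/\gamma$.

*Step 3: positions.* Suppose that no false alarm has occurred in $[0,t)$. Fix $i,j\in\mathcal C$ and put $g(s)=\Psi(t,s)^\top(e_i-e_j)$. This vector has zero sum, satisfies $\dot g=k\bar Lg$, and has $\|g(s)\|_1\le2\delta(t-s)$. By (6),
$$q_i(t)-q_j(t)=g(0)^\top q(0)+k\int_0^tg^\top(f+\bar Lw)\,ds .$$
By (4), (11) and (16),
$$|g(0)^\top q(0)|\le\delta(t)d_0\Big(1+\frac2\gamma\Big)\le\frac{3\eta}8\Big(1+\frac2\gamma\Big)\epsilon(t).$$

Split the integral over the windows $I_m=[t-(m+1)T,\,t-mT]\cap[0,t]$, for integers $0\le m\le t/T$. For $s\in I_m$ we have $\epsilon(s)\le\epsilon(t)e^{\lambda(m+1)T}$ and
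$$\|g(s)\|_1\le2\delta(mT),\qquad\|g(s)-g(t-mT)\|_1\le4NkT\delta(mT).$$
Each $I_m$ lies in a window of length $T$, so $\int_{I_m}b_l\le FT$ by (3). Using also $b_l\le N$, we obtain
$$\int_{I_m}\sum_l|g_l|b_l\,ds\le2T\delta(mT)(F+2N^2kT).$$
Now sum over $m$, and use Step 2, (16) and $p=q-w$:
$$\frac{|p_i(t)-p_j(t)|}{\epsilon(t)}\le\frac2\gamma+\frac{3\eta}8\Big(1+\frac2\gamma\Big)+e^{2\lambda T}\Big(F+2N^2kT+\frac{2N}\gamma\Big)(2kT+2kJ).$$

After inserting (15), the right side depends only on $N,F,\mu,T,\alpha,\gamma$. As $\gamma\to\infty$, it tends to
$$\frac{3\eta}8+\frac{1-\eta}{1-\eta/2}\le1-\frac\eta8 .$$
Choose $\gamma_0$ so that it is less than $1$ for all $\gamma\ge\gamma_0$.

If a false alarm occurred, there would be a first one, since there are finitely many links. At that time some cooperative pair would satisfy $|p_i-p_j|\ge\epsilon$, contrary to the bound just proved. This establishes (i).

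*Step 4: the limit.* By (6), the mean of $q$ has derivative $\frac kn\sum_if_i$. By (3), its total variation is at most
$$kFT\sum_{m\ge0}\epsilon(mT)\le kF\epsilon(0)\Big(\frac1\lambda+T\Big)\le\frac{2kF\epsilon(0)}\lambda=\frac{16(1-\eta)}{\eta^2}d_0 .$$
So the mean converges. Together with (i), this proves (ii). ∎

## Appendix F: Proof of Theorem V.1

We build an equilibrium in which the attackers stretch the cooperative network. The stretch is large enough that each attacked neighborhood has an exact copy made of cooperative agents.

Let $H$ be a large integer. All asymptotic terms refer to $H\to\infty$ and are uniform in $F$. Put
$$K=4H-4,\qquad D=FK,\qquad R=FH^2,\qquad\beta=H^{-1/2},\qquad\zeta=\frac{2R}{R+F}.$$
Set $c_{H+1}=0$, $c_H=H^3$ and $c_\ell=\lceil c_{\ell+1}/(1-\beta)\rceil$ for $1\le\ell<H$. Let $m_\ell=c_\ell-c_{\ell+1}$. For large $H$,
$$R\ge D,\qquad m_\ell\ge\beta c_\ell\ge K^2,\qquad\ln c_1\le(1+o(1))\sqrt H. \tag{17}$$
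The last bound follows from $c_\ell\le c_{\ell+1}\big((1-\beta)^{-1}+H^{-3}\big)$.

*Step 1: the network.* The agents are divided into classes. Agents in one class share a position and have no links among themselves. To *join* two classes is to add all links between them.

- The *spine* consists of classes $S_\ell$, for $|\ell|\le H$, of size $R$ at position $2\ell$.
- For $1\le\ell\le H$, a *bridge* of size $Dc_\ell$ at position $2\ell-1$ is joined to $S_{\ell-1}$ and to $S_\ell$.

A *branch* rooted at a spine class $S$ is a chain of joined classes $S-B-P-X-Z$ with the following data.

| Class | $B$ | $P$ | $X$ | $Z$ |
|---|---|---|---|---|
| Size | $D$ | $R$ | $F$ | $K(R+F)/2$ |
| Position relative to $S$ | $1$ | $2$ | $K+2$ | $K+2+\zeta$ |

The construction is completed as follows.

- At $S_\ell$, root $m_\ell$ *attacked branches* for $1\le\ell<H$, and $m_H+2$ for $\ell=H$. The attacked branches at $S_\ell$ share their last class $Z_\ell$. Each has its own classes $B,P,X$.
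- At $S_{-H}$, root one *decoy branch*. Its last class lies at position $2H-2+\zeta$. Join this class also to $S_H$.
- Add the mirror image of every bridge and branch, including the extra join of the decoy. Mirroring exchanges $S_\ell$ with $S_{-\ell}$ and negates positions.
- Put all remaining agents, if any, in a *padding* class at position $0$, joined to $S_0$.

The malicious agents are those in the classes $X$ and $Z$ of the attacked branches and their mirror images. Among cooperative agents, only those in the classes $P$ of these branches have malicious neighbors. Each has exactly $F$, so the set is $F$-local.

*Step 2: equilibrium.* We compute $\sum_ja_{ij}(p_j-p_i)$ in each class. It vanishes by symmetry in the bridges, the classes $B$, the padding and $S_0$. In the other classes it is as follows.

| Class | $\sum_ja_{ij}(p_j-p_i)$ |
|---|---|
| $P$ | $FK-D=0$ |
| $X$ | $\frac12K(R+F)\zeta-RK=0$ |
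| Last class of the decoy | $R(2-\zeta)-F\zeta=0$ |
| $S_\ell$, $1\le\ell<H$ | $D(c_{\ell+1}+m_\ell-c_\ell)=0$ |
| $S_H$ | $D(m_H+2)-Dc_H-D-\frac12K(R+F)(2-\zeta)=0$ |

In the last row, the final two terms come from the mirrored decoy and the decoy, and each equals $-D$. The mirrored classes are treated in the same way.

Only the malicious classes $Z_\ell$ and their mirror images are unbalanced. They cancel their force by a constant input, and all other inputs are zero. With zero initial velocities, every agent stays at rest until a link is removed. Multiplying all positions and inputs by a small constant ensures (4).

*Step 3: size.* Assign to each class a spine class, called its *anchor*. The anchor of $S_\ell$, of the $\ell$-th bridge and of the attacked branches at $S_\ell$ is $S_\ell$. The classes $B,P,X$ of the decoy are anchored at $S_{-H}$, and its last class at $S_H$. Mirror images are anchored symmetrically, and the padding is anchored at $S_0$.

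For $\ell\ge1$, the number of agents anchored at $S_\ell$, and likewise at $S_{-\ell}$, is at most
$$(m_\ell+3)(D+R+F)+R+Dc_\ell+2KR=(1+O(\beta))Rm_\ell, \tag{18}$$
by (17). Since $\sum_\ell m_\ell=c_1$, the network without padding has at most $Fe^{(1+o(1))\sqrt H}$ agents.

*Step 4: algebraic connectivity.* A vector supported on one class and having zero sum is an eigenvector of $L$. Its eigenvalue is the degree of that class, and every degree is at least $D$. It remains to consider vectors $g\perp\mathbf 1$ that are constant on each class.

Write $\mathcal E=g^\top Lg$. This is the sum over all joins of the energies $|C||C'|(g_C-g_{C'})^2$. Let $\hat g$ give each agent the value of $g$ at its anchor.

Let $e$ be the energy of the four joins of a branch. The first two joins have $RD$ links each, and the other two have at least $RF$. By the Cauchy–Schwarz inequality,
$$(g_B-g_S)^2,\ (g_P-g_S)^2\le\frac{2e}{RD},\qquad(g_X-g_S)^2,\ (g_Z-g_S)^2\le\frac{4e}{RF}.$$
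We now bound the contributions to $\|g-\hat g\|^2$.

- The classes $B,P,X$ of a branch contribute at most $8e/D$.
- For $Z_\ell$, average the last bound over the branches that share it. Since $|Z_\ell|\le KR$ and $m_\ell\ge K^2$, it contributes at most $4/D$ times their total energy.
- Every other non-spine class is joined to its anchor, and contributes $1/R$ times the energy of that join.

The joins in the third item are distinct from those in the first two. Hence
$$\|g-\hat g\|^2\le\frac{12}D\mathcal E. \tag{19}$$

Next put $x_\ell=g_{S_\ell}-g_{S_0}$, and let all sums run over $1\le\ell\le H$. Summation by parts gives
$$\sum m_\ell x_\ell^2=\sum c_\ell(x_\ell-x_{\ell-1})(x_\ell+x_{\ell-1}).$$
Since $c_\ell$ is decreasing and $x_0=0$, (17) gives
$$\sum c_\ell(x_\ell+x_{\ell-1})^2\le4\sum c_\ell x_\ell^2\le\frac4\beta\sum m_\ell x_\ell^2 .$$
The Cauchy–Schwarz inequality then yields the Hardy inequality
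$$\sum m_\ell x_\ell^2\le\frac4\beta\sum c_\ell(x_\ell-x_{\ell-1})^2 .$$

The two joins of the $\ell$-th bridge have energy at least $\frac12RDc_\ell(x_\ell-x_{\ell-1})^2$. Combine this with (18), and argue in the same way on the mirrored side:
$$\|\hat g-g_{S_0}\mathbf 1\|^2\le(1+O(\beta))\frac8{\beta D}\mathcal E. \tag{20}$$
Since $g\perp\mathbf 1$, we have $\|g\|\le\|g-g_{S_0}\mathbf 1\|$. Thus (19), (20) and the triangle inequality give
$$\lambda_2(L)\ge(1-o(1))\frac{\beta D}8=(1-o(1))\frac F2\sqrt H .$$

Choose $H=\lfloor((1-\xi/2)\ln(N/F))^2\rfloor$. For large $N/F$, Step 3 shows that the construction fits into $N$ agents, and the last bound gives $\lambda_2(L)\ge\mu$.

*Step 5: indistinguishability.* The two-hop information of an agent in a class $P$ consists of its zero velocity and the four joins of its branch, with their labels and positions. Each attacked branch is a translate of the decoy branch, and each mirrored one is a translate of the mirrored decoy.

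Consider the $N!$ executions obtained by assigning the labels $1,\dots,N$ to the vertices. The attackers remove no links. If no detector ever removes a link, the spine classes stay at distinct positions and (5) fails.

Otherwise, let $t^*$ be the earliest removal time among these finitely many executions. Say that agent $i$ removes its link to $j$ at that time. All executions are at rest until $t^*$. If $j$ is cooperative, this is a false alarm.

If $j$ is malicious, then $i\in P$ and $j\in X$ in an attacked branch. Choose a labeling that gives the five classes of the corresponding decoy branch the labels of this branch. In that execution, agent $i$ has the same history up to $t^*$, apart from a constant translation. It therefore removes its link to $j$ at $t^*$. Both agents are now cooperative, so this is a false alarm. ∎

## Appendix G: Proof of Proposition V.3

Partition $\mathcal V$ into $\{a\}$, two sets $S_1,S_2$ of size $F$, and a nonempty set $B$. In the first quarter of each period, the network is the complete graph on $\mathcal V\setminus\{a\}$. In the third quarter, it is the star from $a$ to $S_1\cup S_2$. It has no links at other times. With $a_0=1/4$, the persistent graph is $2F$-connected.

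Let $\phi$ be smooth and $T$-periodic, equal to $0$ in the first quarter and to a constant $c>0$ in the third. Put $U=\ddot\phi+\gamma\dot\phi$. Scaling $\phi$ makes $c$ and $U$ arbitrarily small. Consider two executions, both starting at rest.

- In the first, $\mathcal A=S_2$, each attacker applies $-U$, and all agents start at $0$.
- In the second, $\mathcal A=S_1$, each attacker applies $U$, agent $a$ starts at $c$, and the others start at $0$.

Let $\psi$ equal $c$ at $a$, $\phi$ on $S_1\cup S_2$, and $0$ on $B$. It takes equal values at the two ends of every available link. By (2), as long as the same links are removed in both executions, the second trajectory equals the first plus $\psi$.

The agents in $B$ then have identical histories in the two executions, and the histories of $a$ differ by the constant $c$. So these agents make the same decisions in both. Let each attacker copy the removals that its own detector makes in the execution where it is cooperative. By induction over the finitely many removal times, the removed links always coincide.

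For $b\in B$, the values of $p_a-p_b$ in the two executions therefore differ by $c$ at all times. Both agents are cooperative in both executions, so (5) fails in at least one of them. ∎
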